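# The inverse problem for market demand under several linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sum $X(A)$ of the solutions of finitely many smooth, strongly quasi-concave maximization problems in $\mathbb R^n$ with the same $m\times n$ constraint matrix $A$, where $2\le m<n$. All constraints bind. The unknown income in each constraint depends on the corresponding row of $A$ and is nowhere homogeneous of degree one.

We prove that $X$ generically determines its summands, however many there are, which is false for $m=1$. A consumer whose utility satisfies no algebraic differential equation is determined by the market demand for one good, locally on an open dense set and up to scaling and translation. For each given number of consumers we obtain an inversion formula and necessary and sufficient conditions of finite order, valid off a hypersurface of jets. Uniqueness persists along generic polynomial families of matrices with $n+1$ parameters, and fails with $n$ parameters. For analytic utilities with interior optima and constant incomes, genericity is not needed and the population may be a continuum: $X$ determines the distribution of income ratios and the mean demand function of each income class.

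*Mathematics Subject Classification.* 49N45, 91B42, 12H05.

*Keywords and phrases.* Inverse problem, multi-constraint maximization, aggregation, identification, Slutsky relations.

## 1. Introduction

Suppose that $N$ consumers face the same $m\times n$ price matrix $A$, that consumer $h$ solves

$$\max_x\ f_h(x),\qquad Ax\le C_h(A),$$

and that only the market demand $X(A)=\sum_h x_h(A)$ is observed. For $N=1$, Aloqeili [1, 2] found Slutsky-type conditions on the solution and showed how to recover the objective from it. For a group, the theory of aggregation [8] asks two questions.

- **Identification.** Does $X$ determine the individual demands, and hence the preferences and incomes?
- **Integration.** Which maps are market demands of $N$ consumers?

With one constraint, individual structure disappears as soon as $N\ge n$. This is the message of the Sonnenschein–Mantel–Debreu theorem [10]. For market demand, Chiappori and Ekeland [5] proved that every analytic map satisfying Walras' law is locally generated by $n$ consumers. The identification theorems therefore use further information: independent variation of individual endowments [9], also in incomplete markets [4, 14], or goods that some members do not consume [7]. Work on aggregation under several constraints [6, 12] concerns the existence of decompositions when incomes are values of endowments. That homogeneous case is excluded in [2] and here.

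We show that for $2\le m<n$ price variation alone is enough. The results are the following.

1. A consumer whose utility satisfies no algebraic differential equation, a generic property, is identified locally on an open dense set, up to scaling and translation. The other consumers are arbitrary, their number is unknown, all income functions are unknown, and only one good needs to be observed (Theorem 3.2).
2. For each $N$, a universal algebraic formula expresses the individual Jacobians through finitely many derivatives of the market demand for one good. It holds wherever an observable polynomial is nonzero, which is the generic case. On that set it yields necessary and sufficient conditions for integration (Theorem 4.2).
3. For analytic utilities with interior optima and constant incomes, the mean demand function of each income class is identified without exception, even in a continuum economy (Theorem 5.1).
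4. The first result needs only a generic polynomial family of matrices with $n+1$ parameters, and $n$ parameters are not enough (Theorem 6.1). Families with few parameters are the subject raised in the last section of [2].

We know of no earlier nonparametric theorem that recovers the individual demands of arbitrarily many consumers from price variation alone.

The mechanism is geometric. An individual demand is constant on the leaves of a foliation of the space of matrices. For $m=1$ the leaves are points. For $m\ge2$ they have positive dimension, and we prove that essentially different consumers have different foliations. A decomposition of $X$ is thus a functional equation on a web. The web depends on the unknown utilities, so the equation is nonlinear. We linearize it exactly by applying a derivation of the field of real numbers to its Taylor coefficients, and then remove the other consumers one at a time.

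The tools are borrowed. The elimination is Abel's method, as presented in [16]. Linearization by derivations is standard in differential algebra [3], and differential transcendence was already used against superpositions by Ostrowski [15]. The inversion formula has the form of a rational univariate representation [17]. Theorem 5.1 uses the moment method for Radon transforms; see [13] for a related use of such transforms in production theory.

Section 2 describes the model. Sections 3–6 contain the four theorems, and Section 7 gives applications. The longer proofs are in the appendix.

## 2. Setting up the model

Throughout, $2\le m<n$, and $\mathcal A$ is the set of $m\times n$ matrices with positive entries and rank $m$. The rows of $A$ are $a^1,\dots,a^m$, regarded as column vectors. Superscripts on $x$ denote goods, smooth means $C^\infty$, and $D_ix$ is the $n\times n$ matrix $\partial x/\partial a^i$.

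**Assumption 2.1.** The utility $f$ is smooth on an open convex subset of $\mathbb R^n$. Its gradient has positive entries, and $D^2f$ is negative definite on $(\nabla f)^\perp$.

**Assumption 2.2.** Each income $C^i$ is a smooth function of $a^i$ alone, and $\kappa_i=a^i\cdot\nabla C^i-C^i$ vanishes nowhere.

These are smooth versions of the assumptions of [2], except that $C^i$ need not be convex or positive. Constant positive incomes are allowed, and then $\kappa_i=-C^i<0$.

A *consumer* on an open set $U\subset\mathcal A$ is a pair $(f,C)$ satisfying both assumptions, for which the system

$$\nabla f(x)=A^T\lambda,\qquad Ax=C(A)\tag{2.1}$$

has a solution with all $\lambda_i>0$ for every $A\in U$. Then $x(A)$ is the unique maximizer of $f$ subject to $Ax\le C(A)$, and it is smooth. We often name a consumer by the demand $x$. An *economy* is a finite list of consumers.

The linearized system

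$$D^2f\,\dot x-A^T\dot\lambda=u,\qquad A\dot x=w\tag{2.2}$$

is invertible. Write its solution as $\dot x=Su+Ww$. The matrix $S$ is symmetric and negative semidefinite. Its image is $\ker A$ and its kernel is the row space of $A$. Also $AW=I$. Put $\theta^i=\nabla C^i-x$, so that $a^i\cdot\theta^i=\kappa_i$. Differentiation of (2.1) gives

$$D_ix=\lambda_iS+W_i(\theta^i)^T,\tag{2.3}$$

where $W_i$ is the $i$th column of $W$. Consequently

$$\theta^i=(D_ix)^Ta^i,\qquad \kappa_i=(a^i)^T(D_ix)a^i,\qquad S_i:=D_ix-\kappa_i^{-1}(D_ix)a^i(a^i)^TD_ix=\lambda_iS.\tag{2.4}$$

The $S_i$ are the Slutsky matrices of [2].

**Lemma 2.3.**

(a) *The image of $D_ix$ is $\{\xi: a^j\cdot\xi=0\text{ for all }j\ne i\}$. In particular, $Dx$ has rank $n$.*

(b) *The $i$th rows of the elements of $\ker Dx$ form the hyperplane $(\theta^i)^\perp$.*

*Proof.* The hyperplane $(\theta^i)^\perp$ is complementary to $a^i$, and $Sa^i=0$. By (2.3), $D_ix$ maps $(\theta^i)^\perp$ onto $\ker A$ and maps $a^i$ to $\kappa_iW_i$. This gives (a).

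For a variation $\dot A$ we have $a^i\cdot(Dx\,\dot A)=\theta^i\cdot\dot a^i$, which gives one inclusion in (b). Conversely, if $\theta^i\cdot\dot a^i=0$, then $(D_ix)\dot a^i\in\ker A$. By (a), a variation of another row cancels this vector. □

One ambiguity cannot be avoided. If $t>0$ and $\omega\in\mathbb R^n$, then $tx+\omega$ is the demand of the consumer with utility $f((\,\cdot-\omega)/t)$ and income $tC+A\omega$. We call any consumer with demand $\tilde x=tx+\omega$ a *copy* of $x$ of *size* $t$. By (2.4), a copy has the same ratios $\lambda_i/\lambda_1$. It therefore has the same marginal rates of substitution at corresponding bundles.

The *weight* of $x$ in an economy at $\bar A$ is the sum of the sizes of the members that are copies of $x$ near $\bar A$. Splitting a consumer into smaller copies changes neither the weights nor the market demand.

## 3. Identification: generic preferences

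**Definition 3.1.** A smooth function $f$ is *transcendental* if no nonzero polynomial with rational coefficients in its partial derivatives of order at least two vanishes on a nonempty open set.

Transcendental functions form a residual set in the Whitney $C^\infty$ topology, in which Assumption 2.1 is open. Indeed, nonvanishing of one such polynomial at one rational point is an open dense condition, and there are countably many polynomials and points.

**Theorem 3.2.** *Let $x$ be a consumer on $U$ with a transcendental utility. Suppose that two economies on $U$ have the same market demand for the first good. Then $x$ has the same weight in both economies at every point of an open dense subset of $U$.*

*Proof.* See Appendix A.2. □

The two economies may have different sizes, and their members need not be generic. Incomes may be equal or unequal, constant or price dependent.

**Corollary 3.3.** *Let $x_1,\dots,x_N$ be consumers on $U$ with transcendental utilities, none being a copy of another on any open set. Let a second economy have the same market demand. Near every point of an open dense set, the second economy splits into*

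- *$N$ groups, the $h$th consisting of copies of $x_h$ and having total demand $x_h+\omega_h$ for a constant $\omega_h$;*
- *a remainder whose total demand is constant.*

*The remainder is empty if $\kappa_1<0$ for all members of the second economy.*

*Proof.* Apply Theorem 3.2 to each $x_h$. By (2.4), $\kappa_1$ is linear in the demand, so its sum over the remainder is zero. □

Some hypothesis on preferences is necessary. Consumers with quadratic utilities that have a common Hessian aggregate in the manner of Gorman [11]. There are also non-quadratic exceptions.

**Example 3.4.** Fix $\bar A\in\mathcal A$ and a positive vector $\bar x$. Put

$$b=\bar A\bar x,\qquad w=\bar x+\textstyle\sum_i\bar a^i,\qquad \ell(x)=1+\varepsilon x^1.$$

For small $\varepsilon\ne0$ and $0\le\gamma<2$, the utility $-|x-w|^2\ell(x)^{-\gamma}$ and the income $b$ define a consumer $x_\gamma$ near $\bar A$. Let $g$ be the orthogonal projection of $\nabla\ell$ on $\ker A$. The first order conditions give $x_\gamma=x_0+\sigma g/(2-\gamma)$, where $\sigma$ is the nonnegative root of

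$$|g|^2\sigma^2+2\ell(x_0)\sigma=\gamma(2-\gamma)|x_0-w|^2 .$$

This equation is unchanged by $\gamma\mapsto2-\gamma$. Hence

$$3x_{1/2}=x_{3/2}+2x_0,$$

although none of these three consumers is a copy of another.

## 4. Integration: necessary and sufficient conditions

We first put the one-consumer conditions in the form we need. Condition (ii) below is the proportionality found in [2], and (iii) replaces the integrability and curvature conditions given there.

**Lemma 4.1.** *A smooth map $x$ is the demand of a consumer near $\bar A$ if and only if the following hold near $\bar A$, with $\kappa_i$ and $S_i$ computed from $Dx$ as in (2.4).*

(i) *$(a^j)^TD_ix=0$ for $j\ne i$, and $\kappa_i\neq0$ for all $i$.*

(ii) *$S_1\ne0$, and $S_i=\mu_iS_1$ with $\mu_i>0$.*

(iii) *$Dx$ has rank $n$. The vector $p=\sum_i\mu_ia^i/\sum_i\mu_ia^i_1$ satisfies $Dp=B\,Dx$ for a matrix $B$ whose bilinear form is symmetric and negative definite on $p^\perp$.*

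*Proof.* For a consumer, $\mu_i=\lambda_i/\lambda_1$ and $p=(\nabla f/\partial_1f)(x)$, so the conditions hold.

Conversely, (i) shows that $C^i=a^i\cdot x$ satisfies Assumption 2.2. By (iii), $p$ is locally a function of $x$ with Jacobian $B$. The symmetry of $B$ on $p^\perp$ is the Frobenius condition for the form $p\cdot dx$. Hence $\nabla f=\rho p$ for some $f$ and some $\rho>0$. On $p^\perp$ we have $D^2f=\rho B$. Thus Assumption 2.1 holds, and (2.1) holds with positive multipliers. □

These conditions involve only $A$, the Jacobian $Dx$ and its first derivatives.

Write $\mathbf j$ for the list consisting of $A$ and the derivatives of $X^1$ of orders $1,\dots,r$ at $A$.

**Theorem 4.2.** *For every $N$ there are an integer $r$, a polynomial $P(\mathbf j,s)$ of degree $N$ in $s$, and an $n\times mn$ matrix $G(\mathbf j,s)$ of polynomials, all with rational coefficients, with the following properties. Let $\Delta(\mathbf j)$ be the product of the leading coefficient and the discriminant of $P(\mathbf j,\cdot)$.*

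(a) *In every economy of $N$ consumers, at every point where $\Delta\ne0$, the roots $\tau_1,\dots,\tau_N$ of $P(\mathbf j,\cdot)$ are real. Up to order, the individual Jacobians $Dx_h$ are*

$$J_h=\frac{G(\mathbf j,\tau_h)}{\partial_sP(\mathbf j,\tau_h)}.\tag{4.1}$$

(b) *Evaluated on economies of $N$ consumers, $\Delta$ is a nonzero rational function of $A$, the multipliers, the $\theta_h^i$, and finitely many derivatives of order at least two of the $f_h$ and $C_h$. So $\Delta\ne0$ for an open dense set of full measure of these data.*

(c) *Let $X$ be any smooth map with $\Delta\ne0$ at $\bar A$. It is the market demand of $N$ consumers near $\bar A$ if and only if, near $\bar A$:*

- *the roots of $P$ are real;*
- *the rows of each $J_h$, viewed as 1-forms, are closed, and $\sum_hJ_h=DX$;*
- *each $J_h$, taken in place of $Dx$, satisfies (i)–(iii) of Lemma 4.1.*

*Proof.* See Appendix A.3. □

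**Remark 4.3.** The hypothesis $\Delta\ne0$ is observable. It does not require the utilities to be transcendental. The conditions in (c) involve the derivatives of $X$ up to order $r+1$. Since simple roots depend analytically on the coefficients, (4.1) is locally Lipschitz with a finite loss of derivatives. Where $\Delta\neq0$, analyticity of $X^1$ also forces every individual demand to be analytic.

## 5. Identification: analytic populations

The familiar functional forms are not transcendental. Differences in income can take the place of genericity, and then the population need not be finite.

In this section incomes are constant, the constraints are equalities, and the signs of the multipliers are unrestricted. Put

$$\Gamma_A=A\mathbb R^n_{++},\qquad \mathcal D=\{(A,c):A\in\mathcal A,\ c\in\Gamma_A\}.$$

An *analytic population* consists of a compact set of types $H\subset\mathbb R^k$, a finite measure $\mu$ on $H$, incomes $b_h\in\mathbb R^m_{++}$ that are continuous in $h$, and utilities $f_h$ such that:

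- $(h,x)\mapsto f_h(x)$ is real analytic on a neighbourhood of $H\times\mathbb R^n_{++}$;
- each $f_h$ satisfies Assumption 2.1 on $\mathbb R^n_{++}$;
- for every $(A,c)\in\mathcal D$, $f_h$ attains its maximum on $\{x\in\mathbb R^n_{++}:Ax=c\}$, at a point denoted by $\xi_h(A,c)$.

Finite sets of types are allowed, as are Cobb–Douglas and CES utilities. Passing to copies and adjusting $\mu$, we normalize $\sum_ib_h^i=1$. The market demand is

$$X(A)=\int_H\xi_h(A,b_h)\,d\mu(h).$$

It is defined at $A$ when all $b_h$ lie in $\Gamma_A$.

**Theorem 5.1.** *Suppose that the market demands of two analytic populations are defined and equal on a nonempty open subset of $\mathcal A$. Then the two populations have the same income distribution $b_*\mu$. Moreover,*

$$\int_{\{h:\ b_h\in E\}}\xi_h(A,c)\,d\mu(h)$$

*is the same for both, for every Borel set $E$ and every $(A,c)\in\mathcal D$.*

*Suppose also that in each population $\mu$ has full support and distinct types have distinct normalized incomes. Then the types correspond one to one, with the same incomes and the same marginal rates of substitution on all of $\mathbb R^n_{++}$.*

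*Proof.* See Appendix A.4. □

## 6. Particular case: few parameters

Now let the market demand be observed only along a family $q\mapsto A(q)$, where $q\in\mathbb R^d$ and $A(0)=\bar A\in\mathcal A$.

**Theorem 6.1.**

(a) *Let $d=n+1$, and let $x$ be a consumer near $\bar A$ with a transcendental utility. For every sufficiently large $k$, every polynomial family of degree at most $k$ outside a proper algebraic subset, which depends on $x$, has the following property. There is a neighbourhood $Q$ of $0$ such that, whenever two economies have the same market demand on $A(Q)$, the weight of $x$ at $A(q)$ is the same in both for all $q$ in an open dense subset of $Q$.*

(b) *Let $d\le n$, and let the family be smooth, with every $q\mapsto a^i(q)$ an immersion at $0$. Then every smooth map $X(q)$ is, near $0$, the market demand along the family of $2n$ consumers with quadratic utilities and price-dependent incomes.*

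*Proof.* See Appendix A.5. □

The hypothesis of (b) is generic. Applying (b) to $-x(A(q))$ gives an economy that contains any prescribed consumer $x$ and has zero market demand along the family. So the conclusion of (a) fails for $d\le n$. The proof of (b) also works for $m=1$ and $A=q$, so Theorem 3.2 is false with one constraint.

## 7. Applications

### 7.1. Who gains from a price change

The value function of a consumer satisfies $dV=\sum_i\lambda_i\,\theta^i\cdot da^i$. By (2.4), the Jacobian $Dx$ determines the $\theta^i$ and the ratios of the multipliers. Where $\Delta\ne0$, formula (4.1) therefore gives the sign of every consumer's first order welfare change, using only the market demand for one good and the number of consumers.

### 7.2. Point rationing

Let $m=2$, with money prices $a^1$ and coupon prices $a^2$. Suppose that everyone receives the same known number of coupons, and that the population is analytic. Normalized incomes then correspond one to one to money incomes. By Theorem 5.1, market demand on any open set of prices determines the distribution of money income and the mean demand function at each income level.

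## 8. Concluding remarks

Theorems 3.2, 4.2 and 6.1 are local. We give no bound on the order $r$ in Theorem 4.2, and we do not write out $P$ and $G$. Example 3.4 shows that the consumers who escape identification are not all quadratic, and we have not classified them. Incomes that are homogeneous of degree one are not covered, since Lemma 2.3 uses $\kappa_i\ne0$.

## Appendix A. Proofs of main results

### A.1. Formal consumers

Let $K$ be a field of characteristic zero, let $\bar A\in K^{m\times n}$, and put $\alpha=A-\bar A$. A *formal consumer* at $\bar A$ consists of power series over $K$,

$$f(x)=\bar\lambda^T\bar Ax+\sum_{|\beta|\ge2}f_\beta x^\beta,\qquad C^i=\sum_{|\beta|\ge1}c^i_\beta(\alpha^i)^\beta ,\tag{A.1}$$

such that at the origin (2.2) is invertible and all $\bar\lambda_i$ and $\kappa_i$ are nonzero.

By the formal implicit function theorem, (2.1) has a unique solution $x,\lambda$ with entries in $K[[\alpha]]$ and with $x(0)=0$, $\lambda(0)=\bar\lambda$. Its coefficients are polynomials over $\mathbb Q$ in $\bar A$, $\bar\lambda$, the $f_\beta$, the $c^i_\beta$, and the inverse of the determinant of (2.2) at the origin. A smooth consumer gives a formal one: translate so that $x(\bar A)=0$ and $f(0)=0$, and take Taylor series.

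We call $f$ *free* if the $f_\beta$ with $|\beta|\ge2$ are algebraically independent over $\mathbb Q$.

Let $F$ denote the fraction field of the power series ring in use. Vector fields have coefficients in $F$. Formulas (2.3) and (2.4), the descriptions of the image and kernel of $S$, and Lemma 2.3 use only linear algebra, so they hold over $F$.

The first lemma says that the foliation determines the consumer.

**Lemma A.1.** *Let $x$ and $\tilde x$ be formal demands at $\bar A$. If every vector field that annihilates $\tilde x$ also annihilates $x$, then $\tilde x=tx$ for some $t\in K$.*

*Proof.* Both Jacobians have rank $n$, so their kernels are equal. By Lemma 2.3(b), $\tilde\theta^i=t_i\theta^i$ for some $t_i\in F$. Taking the scalar product with $a^i$ gives $t_i=\tilde\kappa_i/\kappa_i$, which is a series in $\alpha^i$ alone. Hence, for each $i$,

$$\tilde x=t_ix+g_i,\qquad g_i=\nabla\tilde C^i-t_i\nabla C^i\in K[[\alpha^i]]^n .\tag{A.2}$$

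Take $0\ne\xi\in\ker A$ over $F$. By Lemma 2.3(a), there are vector fields $V_1$ and $V_2$, moving only the first and only the second row respectively, with $V_1x=V_2x=\xi$. Their difference annihilates $x$, and hence $\tilde x$. By (A.2),

$$t_2\xi=V_1\tilde x=V_2\tilde x=t_1\xi .$$

So $t_1=t_2$. These series depend on disjoint sets of variables, so both equal a constant $t$. For the same reason $\tilde x-tx=g_1=g_2$ is constant. It vanishes at the origin. □

In the next two statements the series are in variables $q_1,\dots,q_d$. For a tuple $y$ of series without constant term, $K[[y]]$ is the set of compositions $g(y)$.

**Lemma A.2.** *Let $x$ be a nonzero $n$-tuple of series without constant term, and let $y_1,\dots,y_J$ be further tuples without constant term. Suppose that for each $j$ there is a vector field $V_j$ with $V_jy_j=0$ and $V_jx\ne0$. Let*

$$\mathcal S=\sum_{j=1}^J\sum_{l=1}^{L_j}\phi_{jl}\,K[[y_j]],\qquad \phi_{jl}\in F,$$

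*and let $0\ne\sigma\in F^n$. Then for every $r\ge1$ there is a polynomial $v$, with no terms of degree less than $r$, such that $\sigma\cdot(\nabla v)(x)\notin\mathcal S$.*

*Proof.* Discard the zero $\phi_{jl}$, and consider the operator $z\mapsto V_1(z/\phi_{11})$. It annihilates $\phi_{11}K[[y_1]]$, and it maps $\phi_{1l}K[[y_1]]$ into $V_1(\phi_{1l}/\phi_{11})K[[y_1]]$. By the chain rule, it maps $\phi_{jl}K[[y_j]]$ into a finite sum of fixed multiples of $K[[y_j]]$. So it maps $\mathcal S$ into a space of the same form with smaller $L_1$.

Repeat until the terms in $y_1$ have disappeared, then treat $y_2$, and so on. An index that has been removed does not return. We obtain an operator $\Pi$ that annihilates $\mathcal S$ and is a product of operators of the form $z\mapsto V_j(z/\phi)$.

By the chain rule,

$$\Lambda v:=\Pi\big(\sigma\cdot(\nabla v)(x)\big)=\sum_{|\beta|\le e}\psi_\beta\,(\partial^\beta v)(x),\qquad \psi_\beta\in F,$$

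where $e-1$ is the number of factors of $\Pi$. The form $\sum_{|\beta|=e}\psi_\beta\zeta^\beta$ is a nonzero multiple of the product of $\sigma\cdot\zeta$ and of factors $(V_jx)\cdot\zeta$. All these linear forms are nonzero. Hence $\psi_\beta\ne0$ for some $\beta$ with $|\beta|=e$.

Suppose that $\Lambda$ vanishes on the ideal $I$ of polynomials with no terms of degree less than $r$. Then so does its commutator with multiplication by any coordinate. Taking commutators $\beta_l$ times with the $l$th coordinate, for every $l$, gives $\beta!\,\psi_\beta\,v(x)=0$ for all $v\in I$. This is false when $v$ is the $r$th power of a coordinate on which $x$ is nonzero. So $\Lambda v\ne0$ for some $v\in I$, and this $v$ has the required property. □

**Proposition A.3.** *Let $A(q)$ be a polynomial map with $A(0)=\bar A$, and regard formal demands as series in $q$. Let $x$ be a formal demand with free utility $f$. Assume that:*

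(i) *the first coordinate vector $e_1$ is not in the row space of $A(q)$ over $F$;*

(ii) *for each $i$, some vector field annihilates $a^i$ but not $x$;*

(iii) *for each formal demand $\tilde x\notin Kx$, some vector field annihilates $\tilde x$ but not $x$.*

*If formal demands $x_h$ and constants $\epsilon_h\in K$ satisfy $\sum_h\epsilon_hx_h^1=0$, then $\sum\epsilon_ht_h=0$, where the sum is over those $h$ for which $x_h=t_hx$ with $t_h\in K$.*

*Assumptions (i)–(iii) hold for the full family $A=\bar A+\alpha$.*

*Proof.* For the full family, (i) holds because the minor on columns $2,\dots,m+1$ is a nonzero polynomial. Assumption (ii) follows from Lemma 2.3(a), by moving a row other than the $i$th. Assumption (iii) is Lemma A.1.

Suppose that the conclusion fails. After dividing and changing notation, we have

$$x^1=\sum_h\epsilon_hx_h^1,\qquad x_h\notin Kx\ \text{ for all }h.\tag{A.3}$$

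*Step 1: derivations.* Let $K_0$ be the field generated by $\bar\lambda$ and the coefficients of $A(q)$. Put $E_r=\mathbb Q(f_\beta:2\le|\beta|<r)$. The transcendence degree of $K_0E_r$ over $E_r$ is finite and nonincreasing in $r$. Fix $r\ge2$ from which it is constant. Since $f$ is free, additivity of transcendence degrees shows that the $f_\beta$ with $|\beta|\ge r$ are algebraically independent over $K_0E_r$.

In characteristic zero, a derivation can be prescribed arbitrarily on algebraically independent elements, and it extends to any field extension. Let $v$ be any polynomial over $K$ with no terms of degree less than $r$. Then there is a derivation $\delta:K\to K$ that vanishes on $K_0$ and satisfies $\delta f=v$. Here and below, $\delta$ acts on series coefficient by coefficient.

*Step 2: linearization.* We have $\delta A=0$, and

$$\delta(g(y))=(\delta g)(y)+(\nabla g)(y)\cdot\delta y$$

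whenever $y$ has no constant term. Applying $\delta$ to (2.1) gives a system of the form (2.2). Hence

$$\delta x=-S\,(\nabla v)(x)+W\,\delta C,\qquad \delta x_h=-S_{(h)}(\nabla\delta f_h)(x_h)+W_{(h)}\,\delta C_h ,$$

where $S_{(h)}$ and $W_{(h)}$ are the matrices $S$ and $W$ of consumer $h$. The $i$th entries of $\delta C$ and $\delta C_h$ belong to $K[[\alpha^i]]$, where $\alpha^i=a^i(q)-\bar a^i$.

Now apply $\delta$ to (A.3). With $\sigma=S^Te_1$, we find that $\sigma\cdot(\nabla v)(x)$ belongs to

$$\mathcal S=\sum_h\Big(K[[x_h]]+\sum_l(S_{(h)})_{1l}K[[x_h]]\Big)+\sum_i\Big(W_{1i}K[[\alpha^i]]+\sum_h(W_{(h)})_{1i}K[[\alpha^i]]\Big).$$

This space does not depend on $\delta$ or on $v$.

*Step 3: elimination.* The image of $S$ is $\ker A$, so $\sigma\ne0$ by (i). By (ii) and (iii), Lemma A.2 applies with the $\alpha^i$ and the $x_h$ as the tuples $y_j$. It gives an admissible $v$ with $\sigma\cdot(\nabla v)(x)\notin\mathcal S$. This contradicts Step 2. □

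### A.2. Proof of Theorem 3.2

List the members of both economies together, so that $\sum_h\epsilon_hx_h^1=0$ with $\epsilon_h=\pm1$. Let $Y_h$ be the set of points at which the Taylor series of $x_h$, without its constant term, is a multiple of that of $x$. Since $Dx\ne0$, this set is closed. The complement of the union of the boundaries of the $Y_h$ is open and dense. Let $\mathcal B$ be a ball in this complement.

For each $h$, the ball $\mathcal B$ is either disjoint from $Y_h$ or contained in it. In the first case, $x_h$ is not a copy of $x$ near any point of $\mathcal B$. In the second case, $Dx_h=t_hDx$ and $D^2x_h=t_hD^2x$ on $\mathcal B$, with $t_h$ smooth. Differentiating the first identity shows that $t_h$ is constant, so $x_h=t_hx+\omega_h$ on $\mathcal B$. By (2.4), the matrix $S_1$ of $x_h$ is $t_h$ times that of $x$. Both are nonzero and negative semidefinite, so $t_h>0$.

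The set $x(\mathcal B)$ is open by Lemma 2.3. Since $f$ is transcendental, each of the countably many polynomials in Definition 3.1 vanishes only on a closed nowhere dense set. By Baire's theorem, the Taylor series of $f$ at $x(\bar A)$ is free for some $\bar A\in\mathcal B$.

Proposition A.3, applied at $\bar A$ with $K=\mathbb R$, gives $\sum\epsilon_ht_h=0$, the sum being over those $h$ with $\mathcal B\subset Y_h$. This is the equality of weights at every point of $\mathcal B$. □

### A.3. Proof of Theorem 4.2

Take $N$ formal consumers (A.1) in which the entries of $\bar A$ and all $\bar\lambda_{h,i}$, $f_{h,\beta}$ and $c^i_{h,\beta}$ are independent indeterminates. Let $K$ be the algebraic closure of the field that they generate over $\mathbb Q$. Every $f_h$ is free. Put $J_h=Dx_h(0)$, and let $\tau_h$ be its entry $\partial x_h^1/\partial a^1_1$. By (2.3), at the origin,

$$\tau_h=\bar\lambda_{h,1}(S_{(h)})_{11}+(W_{(h)})_{11}(\theta_h^1)_1 .$$

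At the origin, $S_{(h)}$, $W_{(h)}$, $\theta_h^1$ and $\kappa_{h,1}$ do not involve the multipliers. Also $(S_{(h)})_{11}\ne0$, as one sees by specializing the Hessian to $-I$. Thus $\tau_h$ depends on $\bar\lambda_{h,1}$, whereas $\tau_j$ does not for $j\neq h$. Hence the $\tau_h$ are distinct, and so are the $\tau_h/\kappa_{h,1}$. The latter fact shows that no two of the $x_h$ are proportional.

Let $L\subset K$ be the field generated by $\bar A$ and the coefficients of $X^1=\sum_hx_h^1$. Let $\varphi$ be an automorphism of $K$ that fixes $L$. Then the $\varphi x_j$ are formal demands at $\bar A$, and

$$\sum_j(\varphi x_j)^1=\sum_hx_h^1 .$$

By Proposition A.3, for each $h$ the $\varphi x_j$ that are multiples of $x_h$ have sum $x_h$. There is therefore at least one such $j$ for each $h$, and no $j$ serves two indices $h$. Both lists have $N$ members, so $\varphi$ permutes the $x_h$.

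It follows that $\varphi$ fixes the coefficients of

$$\prod_h(s-\tau_h)\qquad\text{and}\qquad\sum_hJ_h\prod_{j\ne h}(s-\tau_j).$$

Since $K$ is algebraically closed of characteristic zero, an element fixed by all automorphisms over $L$ belongs to $L$. So these coefficients belong to $L$. Together they involve only finitely many generators of $L$. Clearing denominators, we get an integer $r$ and polynomials $P_0$, $P$, $G$ with

$$P(\mathbf j,s)=P_0(\mathbf j)\prod_h(s-\tau_h),\qquad G(\mathbf j,s)=P_0(\mathbf j)\sum_hJ_h\prod_{j\ne h}(s-\tau_j).\tag{A.4}$$

Here $P_0$ is the leading coefficient of $P$, and $P_0(\mathbf j)\ne0$ in $K$.

Both sides of these identities are polynomials in $s$, in the indeterminates, and in the inverses of the $N$ determinants of (2.2). They therefore remain true after specialization to the Taylor coefficients of any smooth economy of $N$ consumers at any point. Where $\Delta\ne0$, putting $s=\tau_h$ in (A.4) gives (a).

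In $K$ we have $P_0(\mathbf j)\ne0$ and the $\tau_h$ are distinct, so $\Delta\neq0$ in $K$. This is (b); note that the linear coefficients of $C_h^i$ in (A.1) are the entries of $\theta_h^i$.

The necessity in (c) follows from (a) and Lemma 4.1. Conversely, simple real roots are smooth functions of $A$, so the $J_h$ are smooth. Their rows are closed, so $J_h=Dx_h$ near $\bar A$ for maps $x_h$ that we normalize by $x_h(\bar A)=X(\bar A)/N$. Then $\sum_hx_h=X$, and Lemma 4.1 shows that each $x_h$ is the demand of a consumer. If $X$ is positive, this choice also makes all demands and incomes positive near $\bar A$. □

### A.4. Proof of Theorem 5.1

Take the disjoint union of the two type spaces, and let $\mu$ now denote the difference of the two measures. Then

$$\int\xi_h(A,b_h)\,d\mu=0$$

on a nonempty open set $U$.

The maximizer $\xi_h(A,c)$ is the only solution of the first order conditions. By the analytic implicit function theorem, it is locally the restriction of an analytic function of $(h,A,c)$. Since the type space is compact, the integrals below are analytic in their parameters and may be differentiated under the integral sign.

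The set $\mathcal D$ is open and connected. Indeed, it is the image of $\mathcal A\times\mathbb R^n_{++}$ under the submersion $(A,x)\mapsto(A,Ax)$. The set $\mathcal A$ is connected because the matrices of rank less than $m$ have codimension $n-m+1\ge2$.

*Step 1: moments are polynomial in income.* Fix $A\in U$. The set of $m\times m$ matrices $g$ with $gb_h\in\Gamma_A$ for all $h$ is open and convex, and it contains $I$. On this set consider

$$\Phi(g)=\int\xi_h(A,gb_h)\,d\mu .$$

For $g$ near $I$ we have $g^{-1}A\in U$ and $\xi_h(A,gb_h)=\xi_h(g^{-1}A,b_h)$. Thus $\Phi$ vanishes near $I$, and by analyticity it vanishes identically.

Let $c\in\Gamma_A$ and $w,\ell\in\mathbb R^m$, and let $\mathbf 1=(1,\dots,1)^T$. For small $s$, take $g=c\mathbf 1^T+s\,w\ell^T$. By the normalization of incomes, $gb_h=c+s(\ell\cdot b_h)w$. Differentiating $r\ge1$ times at $s=0$ gives

$$(w\cdot\partial_c)^rM(A,c)=0,\qquad M(A,c):=\int(\ell\cdot b_h)^r\,\xi_h(A,c)\,d\mu .$$

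This holds for all $w$, so $M(A,\cdot)$ is a polynomial on $\Gamma_A$.

Since $0\le\xi_h^l\le c^1/a^1_l$, this polynomial is $O(|c|)$ on an open cone, both at zero and at infinity. It is therefore linear. The identities $D_c^2M=0$ and $M=(D_cM)c$ extend by analyticity from $A\in U$ to all of $\mathcal D$.

*Step 2: the moments vanish.* Fix a good $l$. As $m<n$, there is a set $J$ of $m$ goods that does not contain $l$. Let $A_J$ be the corresponding square submatrix. There is a nonempty open set of $A\in\mathcal A$ for which $A_J$ is invertible and every other column lies in $A_J\mathbb R^m_{++}$. For such $A$ we have $\Gamma_A=A_J\mathbb R^m_{++}$.

If $x\ge0$ and $Ax=c$, then $A_J^{-1}c\ge x^lA_J^{-1}Ae_l$ componentwise, and the vector $A_J^{-1}Ae_l$ is positive. Therefore

$$|M^l(A,c)|\le \text{const}\cdot\min_i(A_J^{-1}c)_i\qquad(c\in\Gamma_A).$$

As $m\ge2$, the right side tends to zero when $c$ tends to a column of $A_J$. So the linear function $M^l(A,\cdot)$ vanishes on a basis. Thus $M^l=0$ on an open subset of $\mathcal D$, and hence on $\mathcal D$.

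*Step 3: conclusion.* On the simplex, the functions $(\ell\cdot b)^r$ span all polynomials. By the Weierstrass theorem, the vector measure

$$E\mapsto\int_{\{b_h\in E\}}\xi_h(A,c)\,d\mu$$

is zero. Multiplying by $A$ gives $b_*\mu=0$. This proves the first part of the theorem.

Under the additional hypotheses, $b$ is a homeomorphism from each type space onto the support of the common income distribution. Corresponding types have the same $\xi_h(A,c)$ almost everywhere, and hence everywhere by continuity.

Finally, $\xi_h(A,Ax)=x$ if and only if $\nabla f_h(x)$ is in the row space of $A$. Since $m<n$ and $\nabla f_h(x)$ is positive, the intersection of the row spaces of all such $A\in\mathcal A$ is the line through $\nabla f_h(x)$. So this line is the same for corresponding types. □

### A.5. Proof of Theorem 6.1

**Part (a).** Number the goods so that $e_1$ is not in the row space of $\bar A$. We regard $x$ and the $a^i$ as functions of $q\in\mathbb R^{n+1}$.

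Let $Z$ be the vector field whose components are the signed maximal minors of $D_qx$. Define $V_i$ in the same way from $D_qa^i$. Then $Zx=0$ and $V_ia^i=0$. For every consumer $\tilde x$,

$$a^1\cdot V_1\tilde x=V_1\big(\tilde C^1(a^1)\big)=0.\tag{A.5}$$

For a fixed integer $j_0$, call the family *rich* at a point if the following conditions hold there.

(R1) $Z\ne0$, and $V_ix\ne0$ for all $i$.

(R2) The matrices $Z^j\big((V_1x)(a^1)^T\big)$, $0\le j\le j_0$, span the matrices of trace zero.

(R3) The only vectors $p'$ with $p'\wedge Z^j(a^1\wedge\dots\wedge a^m)=0$ for all $0\le j\le j_0$ are the multiples of $\nabla f(x)$.

The matrices in (R2) always have trace zero, by (A.5). The vector $\nabla f(x)$ always solves the equations in (R3). So each condition says that some matrix has the largest possible rank. Richness is therefore open in $q$. At $q=0$, it fails only on an algebraic subset of the coefficients of the family.

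*Step 1: a rich polynomial family exists.* Put $\bar x=x(\bar A)$ and $p=\nabla f(\bar x)$, and fix $0\ne\bar\xi\in\ker\bar A$. The pairs $(A,\xi)$ near $(\bar A,\bar\xi)$ such that $p$ is in the row space of $A$ and $a^1\cdot\xi=0$ form an analytic manifold. Let $\mathcal M$ be a small coordinate ball in it, centred at $(\bar A,\bar\xi)$.

On $\mathcal M$, the row $a^1$ ranges over an open set, because $a^2$ can be adjusted to keep $p$ in the row space. The row space ranges over an open set of $m$-planes containing $p$. Two facts follow.

- The function $(a^1)^TB\xi$ vanishes on $\mathcal M$ only if $B$ is a scalar matrix.
- The function $p'\wedge a^1\wedge\dots\wedge a^m$ vanishes on $\mathcal M$ only if $p'\in\mathbb Rp$.

These functions and their components span a finite-dimensional space of analytic functions. Evaluation at suitable finitely many points is injective on this space, and it remains so at nearby points. Choose an analytic arc $(A(s),\xi(s))$ in $\mathcal M$ that starts at $(\bar A,\bar\xi)$ and passes through such nearby points. No nonzero function of the space vanishes identically on the arc. Hence, for some $j_0$, none has all its derivatives of order at most $j_0$ equal to zero at $s=0$.

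Since $\kappa_i\ne0$, for small $s$ we can rescale the rows of $A(s)$ smoothly so that $a^i\cdot\bar x=C^i(a^i)$. This gives a curve $\gamma(s)$ with $\gamma(0)=\bar A$ and $x(\gamma(s))=\bar x$.

By Lemma 2.3(a), $Dx$ maps the variations whose $i$th row is zero onto $(a^i)^\perp$. So we can choose smooth matrices $E_1(s),\dots,E_n(s)$ such that:

- the $i$th row of $E_i$ is zero for $i\le m$;
- $Dx(\gamma(s))E_1(s)=\xi(s)$;
- the vectors $Dx(\bar A)E_l(0)$ form a basis of $\mathbb R^n$.

Consider the family $\gamma(s)+\sum_lu_lE_l(s)$. On the curve $u=0$, the field $Z$ is a nonvanishing multiple of $\partial_s$. Also $\partial_{u_i}a^i=0$ for $i\le m$. By the choice of the arc, (R1)–(R3) hold at the origin with $\partial_{u_i}$ in place of $V_i$.

Replace the family by a Taylor polynomial of high degree. Then perturb its linear terms slightly, keeping $\partial_{u_i}a^i=0$, so that every $D_qa^i(0)$ has rank $n$. The rank conditions persist. Now $V_i$ is a nonvanishing multiple of $\partial_{u_i}$, so by Leibniz's rule the family is rich at $0$.

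It follows that, in every sufficiently large degree, all families outside a proper algebraic subset are rich at $0$. Fix such a family. Choose a neighbourhood $Q$ of $0$ on which it is rich and on which $e_1$ is not in the row space.

*Step 2: Proposition A.3 applies at each point of $Q$.* Assumptions (i) and (ii) are clear. For (iii), let $\tilde x$ be a formal demand such that every vector field annihilating $\tilde x$ annihilates $x$. The kernel of the $n\times(n+1)$ matrix $D_q\tilde x$ is nonzero, and it is contained in $\ker D_qx=FZ$. Hence $Z\tilde x=0$.

Since $x$ is a submersion, $\tilde x=\Psi(x)$ for a formal map $\Psi$. By (A.5),

$$\operatorname{tr}\big(D\Psi(x)\,(V_1x)(a^1)^T\big)=0 .$$

Apply $Z^j$, using $Zx=0$. By (R2), $D\Psi$ is a scalar matrix. Equality of mixed partial derivatives shows that the scalar is constant. Thus $\tilde x\in\mathbb Rx$, which proves (iii).

*Step 3: conclusion.* Repeat the argument of Appendix A.2 in the variable $q$. On each ball in an open dense subset of $Q$, it gives $\sum\epsilon_ht_h=0$. The sum is over the members that satisfy $x_h=t_hx+\omega_h$ along the family on that ball. It remains to show that such a member, when $t_h\ne0$, is a copy of $x$ near $A(q)$ in $\mathcal A$.

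The vector $\nabla f_h(x_h)$ is annihilated by $Z$ and lies in the row space of $A$. By (R3),

$$\nabla f_h(t_hy+\omega_h)=\rho(y)\nabla f(y)$$

for $y$ near $x(q)$, where $\rho>0$ because both gradients are positive. Differentiating gives $t_hD^2f_h=\rho D^2f$ on $(\nabla f)^\perp$, so $t_h>0$.

By (R1), each $a^i$ is a submersion. Hence $C_h^i=t_hC^i+a^i\cdot\omega_h$ near $a^i(q)$. So $t_hx+\omega_h$ solves (2.1) for consumer $h$ on a full neighbourhood of $A(q)$, as required.

**Part (b).** Put $p=\sum_i\bar a^i$, and consider the utilities

$$f_h(y)=p\cdot y-\tfrac12y^TR_hy$$

near $y=0$, with $R_h$ positive definite. For $(A,c)$ near $(\bar A,0)$, the maximizer subject to $Ay=c$ has positive multipliers and is given by

$$\xi_h(A,c)=\xi_h(A,0)+R_h^{-1}A^T(AR_h^{-1}A^T)^{-1}c,\qquad \xi_h(\bar A,0)=0 .$$

Choose $R_1,\dots,R_n$ so that the vectors $R_h^{-1}\bar a^1$ span $\mathbb R^n$. The equation

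$$\sum_h\xi_h(A(q),c_h(q))=X(q)-X(0)$$

is then a surjective linear system in the $c_h$. It has a smooth solution near $0$ with $c_h(0)=0$. Since $a^i$ is an immersion, we can write $c_h^i(q)=C_h^i(a^i(q))$ with $C_h^i$ smooth.

To secure Assumption 2.2, replace consumer $h$ by the two consumers with utility $f_h$ and incomes

$$C_h^i\pm T\,\bar a^i\cdot(a^i-\bar a^i),$$

and take a copy of size $1/2$ of each. The total demand is unchanged, because $\xi_h$ is affine in $c$. For large $T$, all the $\kappa_i$ are nonzero near $\bar A$. Translating one consumer by $X(0)$ completes the construction. □

## References

[1] M. Aloqeili, The generalized Slutsky relations. *J. Math. Econ.* **40** (2004) 71–91.

[2] M. Aloqeili, The inverse problem in convex optimization with linear constraints. *ESAIM: COCV* **23** (2017) 71–94.

[3] J. Ax, On Schanuel's conjectures. *Ann. Math.* **93** (1971) 252–268.

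[4] A. Carvajal and A. Riascos, *Global identification from the equilibrium manifold under incomplete markets.* Discussion Paper 2004-30, Royal Holloway, University of London (2004).

[5] P.A. Chiappori and I. Ekeland, Aggregation and market demand: an exterior differential calculus viewpoint. *Econometrica* **67** (1999) 1435–1457.

[6] P.A. Chiappori and I. Ekeland, Disaggregation of excess demand functions in incomplete markets. *J. Math. Econ.* **31** (1999) 111–129.

[7] P.A. Chiappori and I. Ekeland, The microeconomics of efficient group behavior: identification. *Econometrica* **77** (2009) 763–799.

[8] P.A. Chiappori and I. Ekeland, The economics and mathematics of aggregation: formal models of efficient group behavior. *Found. Trends Microecon.* **5** (2009) 1–151.

[9] P.A. Chiappori, I. Ekeland, F. Kübler and H.M. Polemarchakis, Testable implications of general equilibrium theory: a differentiable approach. *J. Math. Econ.* **40** (2004) 105–119.

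[10] G. Debreu, Excess demand functions. *J. Math. Econ.* **1** (1974) 15–21.

[11] W.M. Gorman, Community preference fields. *Econometrica* **21** (1953) 63–80.

[12] P. Gottardi and A. Mas-Colell, A note on the decomposition (at a point) of aggregate excess demand on the Grassmannian. *J. Math. Econ.* **33** (2000) 463–473.

[13] G.M. Henkin and A.A. Shananin, Bernstein theorems and Radon transform. Application to the theory of production functions. In *Mathematical Problems of Tomography*, Transl. Math. Monogr. **81**, AMS (1990) 189–223.

[14] F. Kübler, P.A. Chiappori, I. Ekeland and H.M. Polemarchakis, The identification of preferences from equilibrium prices under uncertainty. *J. Econ. Theory* **102** (2002) 403–420.

[15] A. Ostrowski, Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* **8** (1920) 241–298.

[16] L. Pirio, Abelian functional equations, planar web geometry and polylogarithms. *Selecta Math.* **11** (2005) 453–489.

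[17] F. Rouillier, Solving zero-dimensional systems through the rational univariate representation. *Appl. Algebra Engrg. Comm. Comput.* **9** (1999) 433–461.
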